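# "Treasure Hunt" at One Third of the Weight: An Optimal Randomized Guarantee for Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent has to reach a goal in an unknown bi-directed graph. Opposite edges have equal length, and traversing an edge identifies its opposite. Smirnov, Koenig, and Veloso solve this problem at cost at most $(k/2+1)\times weight$, where $weight$ is the total length of all directed edges and $k$ is a parameter. The smallest leading constant known for later algorithms, deterministic or randomized, is $1/2$.

We lower it to $1/3$. For every $\varepsilon\in(0,1]$ we give a randomized algorithm whose expected cost, on any graph and goal fixed in advance, is at most $(1/3+\varepsilon)\times weight+O(\varepsilon^{-5}\log^3n)\times T$. Here $n$ is the number of vertices and $T$ is the length of a longest spanning tree. The bound is an improvement on graphs that are dense in the sense that $weight$ is much larger than $T\log^3n$. On such graphs no uninformed algorithm can guarantee a constant below $1/3$, and no deterministic one a constant below $1/2$. On all graphs, every run costs at most $2\times weight$. A second version accommodates any heuristic-driven algorithm, keeps the expected bound, and never costs more than $4\times weight$.

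## 1 Introduction

This paper determines the best leading constant for the following problem on dense graphs.

> An agent stands at a vertex of an unknown graph. It recognizes vertices that it has seen, and it learns where an edge leads, and how long it is, only by traversing it. How far must it travel before it finds a hidden goal?

The framework VECA [12] solves this "treasure hunt" at a cost linear in the weight of the graph, whatever heuristic it is given. There are two ways to lower its constant. One can randomize the order of exploration, so that much of the graph is still unexplored when the goal is found. One can also avoid traversing edges twice. Each method is known to save a factor of two.

The two methods are hard to combine, because the known analysis of the random order needs a tour that uses every edge in both directions. We show how to combine them, and that the best combined saving is a factor of three.

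## 2 Problem Descriptions

We use the model of [12, Theorem 2]. Every directed edge has a twin of the same positive length, so we regard the domain as a connected undirected graph $G$ with $n\ge2$ vertices. Parallel edges are allowed and loops are not. We write

- $W=weight/2$ for the total length of the undirected edges,
- $T$ for the largest total length of a spanning tree, and
- $\ell$ for the largest edge length.

Thus $\ell\le T\le W$, and every forest has length at most $T$.

The two ends of an edge are its *ports*. The agent sees the ports of its current vertex. A traversal reveals the length of the edge, the vertex reached, and the port of arrival. To *probe* an edge is to traverse it while it is unexplored and later return along it.

> **The Goal-Directed Exploration Problem:** Move the agent from $v_{start}$ to a goal vertex. Goals are recognized on arrival, and the cost is the distance traveled.

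The graph and the goals are fixed before the algorithm makes its random choices. The agent knows none of $n$, $W$, and $T$. An algorithm is *uninformed* if it has no heuristic values.

## 3 Previous Approaches

**3.1 Uninformed Exploration Approaches** Depth-first search costs at most $weight$. For unit lengths, Panaite and Pelc [11] explore all $m$ edges deterministically with $m+O(n)$ traversals, that is, at cost $weight/2+O(T)$. Gal and Anderson [6] achieve expected cost $weight/2$ for arbitrary lengths by randomizing a rule of Tarry [13].

> **Random Tarry Tour:** When a vertex is entered for the first time, reserve the port of entry. Leave each vertex by a uniformly random port that is not reserved and has not been used for leaving. Use the reserved port when no other remains.

We let the tour start at a leaf $a$, attached to $v_{start}$ by an edge of length zero.

**Theorem 1** (Tarry; Gal and Anderson) *The tour traverses every edge once in each direction and ends at $a$. Its reversal has the same distribution. Hence it reaches any given vertex at expected cost at most $weight/2$.*

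**Proof:** The tour can stop only at $a$, whose edge has then been used both ways. Suppose that all edges at $v$ have been used both ways. A vertex first entered from $v$ has then used its reserved port, and hence all its ports, and it has been entered as often as it was left. By induction and connectivity, every edge is used both ways.

The possible outcomes are therefore the closed walks from $a$ that use each directed edge once and leave each $v\ne a$ for the last time along its edge of first entry. This set is closed under reversal, and each member has probability $\prod_{v\neq a}1/(\deg v-1)!$. The costs of reaching a vertex in a tour and in its reversal sum to at most $weight$. ■

Gladkov and Pak [7] prove a related symmetry for random depth-first search. Two other lines of work use different benchmarks. Bouchard et al. [3] bound the cost, up to a logarithmic factor, by the size of the ball that reaches the goal. Baligács et al. [1] visit all vertices within a constant factor of the optimum when a visit reveals all neighbors.

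**3.2 Heuristic-Driven Algorithms** VECA restricts a given exploitation algorithm on edges that have been used $k$ times. For even $k\ge0$ it costs at most $(k/2+1)\times weight$ [12, Theorem 2], or $(k/2+2)\times weight$ if twins are not identified. Experiments suggest that it preserves the benefit of a good heuristic. Later work bounds the cost in terms of prediction errors [2], or alternates between a prediction-driven algorithm and a safe one [5].

**3.3 Our Results** We introduce the Clocked Sweep Algorithm (CSA). Its basic version has expected cost $(1/3+\varepsilon)\times weight+O(\varepsilon^{-5}\log^3n)\times T$. For unit lengths this is
$$(2/3+2\varepsilon)\,m+O(\varepsilon^{-5}n\log^3n),$$
compared with $m$ in [6] and $m+O(n)$ in [11]. Theorem 3 shows that the leading constant is optimal. The additive term cannot be dropped, since a star with a random goal leaf requires expected cost about $weight/2$.

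Every run of the basic version obeys the bound of [12, Theorem 2] for $k=2$. Every run of the heuristic-driven version obeys it for $k=6$. For smaller $k$, VECA has the better bound on individual runs. Our gain is in expected cost, when $weight$ is large compared with $T\log^3n$.

## 4 Clocked Sweep Algorithm

We first describe Basic-CSA, which is uninformed, and add heuristics afterwards. Basic-CSA uses a random sample of edges to find dense clusters. It performs a random Tarry tour, called the *walk*, on a graph from which the edges inside these clusters have been removed. A separate process, the *sweep*, explores those edges, most of them with a single traversal. The walk determines how far each sweep may advance.

Fix $0<\delta\le1/4$ and put $\Lambda=\ln(1/\delta)$, $J=\lceil\Lambda/\delta^2\rceil$, and $F(x)=1-e^{-x}$. All random choices below are independent.

**Clusters.** Each port is red with probability $\delta$ and, independently, blue with probability $\delta$. An edge with two red ports is a *bond*. The *clusters* are the connected components of the graph of bonds. An edge is *internal* if its ends lie in the same cluster, and *external* otherwise. Let $w(C)$ be the total length of the internal edges of cluster $C$, and let $b(C)$ be the total length of those that have a blue port.

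**Links.** Let $|C|\ge2$. Choose a spanning tree of its bonds by a fixed rule that ignores where the agent entered $C$. List the vertices in preorder and build a balanced binary search tree on this list. This is a standard way to obtain a tree of small depth and length (see [4]).

The edges of the search tree are the *links*, its root is $r=r(C)$, and its depth is $h=\lfloor\log_2|C|\rfloor$. The agent crosses a link by following the corresponding path in the spanning tree. Let $L(C)$ be the total length of the links.

The tree distances between consecutive vertices of the list sum to at most twice the length of the spanning tree. Links of equal depth span non-overlapping intervals of the list. Therefore
$$\sum_C L(C)\le 2T\log_2n.\tag{1}$$

Put $K=K(C)=\lceil h^2\Lambda/\delta^3\rceil$, and call $C$ *active* if $b(C)\ge10K L(C)$. Single vertices are not active. Let $H$ be obtained from $G$ by replacing the internal edges of each active cluster by $K$ parallel copies of each of its links. The graph $H$ is connected and is determined by the colors.

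**The walk.** Each port $p$ of $G$ carries a Poisson process of rate 1 on $[0,\infty)$. If $x$ is its first point, the *label* of $p$ is $\lambda(p)=F(x)$, which is uniform on $[0,1]$. Ports of link copies also get uniform labels.

The walk is the random Tarry tour of $H$ that takes the unreserved ports of each vertex in increasing order of label. The *clock* $\tau_v$ is the label of the port by which the walk last left $v$. It is 0 initially and becomes 1 when the reserved port is used.

**The sweep.** Each direction of each link carries a Poisson process of rate $K$. Each $v\in C$ has a *timer* $\sigma_v$, initially 0, that runs only while the sweep is at $v$. When $\sigma_v$ reaches a point of a process at $v$, the sweep acts as follows.

- If the point belongs to a link, cross the link.
- If it belongs to an internal edge that no *earlier round* has crossed, cross the edge.
- If it belongs to an unexplored external edge, probe the edge and return at once.
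- Otherwise do nothing.

Round $j$, for $1\le j\le J$, starts at $r$ and ends there when $\sigma_r=j\delta^2$. The *waste* of the sweep is the length of its link crossings and of all its crossings of an internal edge after the first.

Figure 1 assembles these parts.

> **Input:** a goal-directed exploration problem and $\delta$. Stop as soon as a goal is visited.
>
> 1. Set $v:=v_{start}$.
> 2. If the cluster $C$ of $v$ is new to the walk, *survey* it: search it depth-first along bonds, probe every unexplored edge at a red or blue port, and return to $v$. If $C$ is active, go to $r$ along links, update the sweep, and return to $v$.
> 3. Scan the unreserved ports at $v$, both of $G$ and of link copies, whose labels exceed $\tau_v$, in increasing order. If $C$ is active, probe each unexplored edge that is scanned. Stop at the first port $p$ that belongs to $H$ and set $\tau_v:=\lambda(p)$. If there is none, let $p$ be the reserved port and set $\tau_v:=1$.
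> 4. If $v$ is the root of an active cluster, update its sweep.
> 5. Leave by $p$ and let $v$ be the vertex reached. If $v$ is new to the walk, reserve the port of entry. Go to step 2.
>
> **To update a sweep:** run further rounds until the number $j$ of completed rounds satisfies $F(j\delta^2)\ge\tau_r+2\delta$ or $j=J$. If a move would raise the waste above $b(C)/2$, cancel this sweep permanently and return to $r$ along links.

Figure 1: Basic-CSA

To see where the constant comes from, consider a large clique with the goal attached by one edge. All clocks advance together, and the goal is found when they reach a uniformly distributed value $\tau$. A clique edge has two ports, so it is still unexplored with probability $(1-\tau)^2$. Hence the agent explores two thirds of the edges on average, and these have length $2W/3=weight/3$. The same holds, as an upper bound, in every graph.

**Theorem 2** *Suppose that twins have equal length and that a traversal identifies the twin. For $0<\varepsilon\le1$ and $\delta=c\varepsilon$, where $c>0$ is a small absolute constant, Basic-CSA reaches a goal at expected cost at most*
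$$\left(\tfrac13+\varepsilon\right)\times weight+O(\varepsilon^{-5}\log^3n)\times T.$$
*Every run costs at most $2\times weight$.*

The proof uses four lemmas. The first two concern a random Tarry tour, driven by labels, of an arbitrary connected graph $\Gamma$ with starting leaf $a$.

**Lemma 1** *Let $z\ne a$ be a leaf and let $u\ne a,z$ be a vertex. When the tour reaches $z$, the clock of $u$ satisfies $\mathbb E(1-\tau_u)^2\ge1/3$.*

**Proof:** Let $d=\deg u$, and let $N$ be the number of departures from $u$ before the unique visit to $z$. Reversal replaces $N$ by $d-N$, so $\Pr[N=0]=\Pr[N=d]$. We show that the values $1,\dots,d-1$ are also equally likely.

Form $\Gamma'$ by adding an edge $g$ between $u$ and $z$. A tour of $\Gamma'$ visits $u$ exactly $d+1$ times, so it contains $d$ excursions from $u$ back to $u$. For $1\le i<j\le d$, let $q(i,j)$ be the probability that excursion $i$ ends with $g$ and excursion $j$ begins with $g$.

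Let $E_i$ be the event that excursion $i$ ends with $g$ and none of the first $i$ excursions begins with $g$. On $E_i$, the vertex $z$ was entered by its old edge, which forced the tour to continue along $g$. So $E_i$ occurs exactly when the tour begins with a walk from $a$ to $z$ that obeys Tarry's rule in $\Gamma$ and has $N=i$.

The probabilities of such a walk in $\Gamma'$ and in $\Gamma$ differ only in the choices made at $u$. Their ratio is
$$\frac{(d-1)(d-2)\cdots(d-i)}{d(d-1)\cdots(d-i+1)}=\frac{d-i}{d}.$$
Given $E_i$, the $d-i$ remaining unreserved ports of $u$ are taken in uniformly random order. Hence
$$q(i,j)=\Pr[N=i]/d\qquad\text{for all }j>i.$$
Reversing the tour of $\Gamma'$ gives $q(i,d)=q(1,d+1-i)$. Thus $\Pr[N=i]=\Pr[N=1]$ for $1\le i\le d-1$.

If $N=0$ then $\tau_u=0$, and if $N=d$ then $\tau_u=1$. Otherwise $\tau_u$ is the $N$th smallest of the $d-1$ unreserved labels at $u$. The tour depends on these labels only through their relative order, which is independent of their sorted values. A uniformly chosen order statistic of uniform variables is uniform. So $\tau_u$ is a mixture of a fair choice from $\{0,1\}$ and a uniform variable on $[0,1]$. These give $\mathbb E(1-\tau_u)^2=1/2$ and $1/3$, respectively. ■

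We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [10]. For $M$ independent uniform labels, let $D$ be the supremum over $x\in[0,1]$ of the absolute difference between $x$ and the fraction of labels that are at most $x$. Then $\Pr[D>y]\le2e^{-2My^2}$, and so $\mathbb ED^2\le1/M$.

For quantities $f,g$ that change during the tour, write $\|f-g\|=(\mathbb E\max|f-g|^2)^{1/2}$, where the maximum is over all steps. This satisfies the triangle inequality.

**Lemma 2** *If $u,v\neq a$ are joined by $K$ parallel edges, then $\|\tau_u-\tau_v\|\le9/\sqrt K$.*

**Proof:** Take any set of at least $K$ ports at one vertex $x$. Those used for leaving so far are exactly those with label at most $\tau_x$, except possibly for the reserved port. By the DKW inequality, the fraction $f$ used so far satisfies
$$\|f-\tau_x\|\le1/\sqrt K+1/K\le2/\sqrt K.\tag{2}$$

Let $\beta_{uv}$ be the fraction of the $K$ edges used from $u$ to $v$, and define $\beta_{vu}$ likewise. Let $\varphi_v$ be the fraction of all ports of $v$ used for leaving. By (2), $\|\beta_{vu}-\varphi_v\|\le4/\sqrt K$.

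The reversed tour has the same distribution, so this bound holds for it as well. At a given point of the tour, the reversed tour has used a fraction $1-\beta_{uv}$ of the $K$ edges from $v$ to $u$. Its departures from $v$ are the future arrivals of the original tour. Arrivals and departures at $v$ differ by at most one, so the reversed tour has used a fraction within $1/K$ of $1-\varphi_v$ of the ports of $v$. Hence $\|\beta_{uv}-\varphi_v\|\le5/\sqrt K$.

Applying (2) to $\beta_{uv}$ and to $\varphi_v$ finishes the proof. ■

For each cluster with at least two vertices, active or not, consider its *complete sweep*: all $J$ rounds, never cancelled. Its timers and its waste $X(C)$ are determined by the red ports and by the processes of the links and internal edges. Let $\sigma_v(j)$ be the timer of $v$ after round $j$.

**Lemma 3** *Given the colors, $\Pr[\max_{j\le J}|\sigma_v(j)-j\delta^2|>\delta]\le4\delta$ for each $v\in C$, and*
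$$\mathbb EX(C)\le4K\Lambda L(C)+4\delta^2w(C).$$

**Proof:** Given the earlier rounds, a round is a continuous-time Markov chain on $C$ with symmetric jump rates. Each link contributes rate $K$, and each internal edge not crossed in an earlier round contributes rate 1. Regard the rates as conductances. The effective resistance $R$ between $r$ and $v\ne r$ is then at most $h/K\le\delta^2$.

We use three standard consequences of the escape probability formula [9, Chapter 2]:

- Excursions from $r$ that reach $v$ occur at rate $1/R$ per unit of time spent at $r$.
- Each of them spends an exponential time with mean $R$ at $v$.
- From any state, the expected time spent at $v$ before hitting $r$ is at most $R$.

The increase of $\sigma_v$ in a round is thus compound Poisson, with mean $\delta^2$ and variance $2\delta^2R$. For $v=r$ it is exactly $\delta^2$. So $\sigma_v(j)-j\delta^2$ is a martingale. Since $J\delta^2\le2\Lambda$, Kolmogorov's maximal inequality bounds the stated probability by $2Jh/K\le4\delta$.

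Each direction of a link is crossed $KJ\delta^2\le2K\Lambda$ times in expectation. An internal edge can be crossed again only in the round of its first crossing. After that crossing, each of its ends accumulates expected time at most $h/K+\delta^2\le2\delta^2$ in the rest of the round. So the expected number of repeated crossings is at most $4\delta^2$. ■

Say that a cluster with at least two vertices *fails* if
$$b(C)<Y(C):=10KL(C)+2X(C).$$
If it does not fail, then it is active and its sweep is never cancelled.

**Lemma 4** *The external edges have expected total length at most $T/\delta^2$. The internal edges of failing clusters have expected total length $O(\delta W+\delta^{-5}T\log^3n)$.*

**Proof:** The first claim uses the sampling argument of Karger, Klein, and Tarjan [8]. Examine the edges in a fixed order. Call an edge a candidate if earlier bonds do not connect its ends. Each candidate is a bond with probability $\delta^2$, independently of the past, and the candidates that are bonds form a forest. So the candidates have expected length at most $T/\delta^2$. Every external edge is a candidate.

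For the second claim, fix the red ports and the Poisson processes. This fixes $Y(C)$ and leaves the blue ports independent. Let $\ell(C)$ be the length of a longest internal edge of $C$. These edges, one per cluster, form a forest, so $\sum_C\ell(C)\le T$.

Examine the internal edges of $C$ in a fixed order, and stop once those with a blue port have total length at least $Y(C)$. The length collected is at most $Y(C)+\ell(C)$, and each examined edge is collected with probability at least $\delta$. The expected length examined is therefore at most $(Y(C)+\ell(C))/\delta$. If $C$ fails, all its internal edges are examined.

Finally, (1), Lemma 3, and $K\Lambda=O(\delta^{-4}\log^2n)$ give
$$\mathbb E\sum_CY(C)=O(\delta^2W+\delta^{-4}T\log^3n).$$
Adding $T$ and dividing by $\delta$ proves the claim. ■

**Proof of Theorem 2:** The walk visits every vertex by Theorem 1, so a goal is reached. Each move of the agent is of one of four kinds.

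1. It is part of a probe. This includes all moves of a survey. Each edge is probed at most once.
2. It is a step of the walk along an edge of $G$. There are at most two such steps for each edge that remains in $H$.
3. It is the first crossing of an internal edge by a sweep.
4. It is overhead of an active cluster. Steps on link copies cost at most $2KL(C)$, the trips to and from the root cost at most $3L(C)$, and the waste is at most $b(C)/2$. The total is at most $b(C)\le w(C)$.

An edge of $G$ that remains in $H$ is charged at most four times its length. An internal edge of an active cluster is charged at most three times its length, and once more for the overhead. So every run costs at most $4W=2\times weight$.

For the expectation, fix a goal $t$ and attach a leaf $z$ to it in $H$. Let the algorithm ignore goals and run until the walk reaches $z$. This does not change the run before $t$ is first visited, so it can only increase the cost.

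An edge has a colored port with probability at most $4\delta$, so the surveys cost at most $8\delta W$ in expectation. The overhead costs at most $\mathbb E\sum_Cb(C)\le2\delta W$. External edges and internal edges of failing clusters are traversed at most four times by moves of kinds 1–3. By Lemma 4 they contribute $O(\delta W+\delta^{-5}T\log^3n)$.

It remains to count the first crossings by sweeps, and the probes in step 3, on internal edges of clusters that do not fail. Fix the colors, an active cluster $C$ with root $r$, and an internal edge $e$ of $C$.

For $v\in C$, let $Z_v$ be the largest value, over all executions of step 3 at $v$, of the new $\tau_v$ minus the value of $\tau_r$ before that step. We claim that $(\mathbb EZ_v^2)^{1/2}\le18h/\sqrt K$.

- If $v\ne r$, the step does not change $\tau_r$. Apply Lemma 2 along the at most $h$ links from $r$ to $v$.
- If $v=r$, compare the old and the new $\tau_r$ with the clock of a child of $r$, which does not change. Apply Lemma 2 twice.

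Hence $\Pr[Z_v>\delta]\le324h^2/(K\delta^2)=O(\delta)$.

Call $e$ *regular* if both of its ends $v$ satisfy $Z_v\le\delta$ and $\max_j|\sigma_v(j)-j\delta^2|\le\delta$. By the preceding bound and Lemma 3, $e$ is irregular with probability $O(\delta)$. In that case it is traversed at most three times by moves of kinds 1 and 3.

Now suppose that $e$ is regular and $C$ does not fail. We use the fact that $F$ is 1-Lipschitz.

*Probes in step 3.* Suppose that a port $p$ of $e$ is scanned at $v$ when $j$ rounds are complete. Then $\lambda(p)\le\tau_r+\delta$. If $j<J$, the update rule gives
$$F(\sigma_v)\ge F(j\delta^2)-\delta\ge\tau_r+\delta\ge\lambda(p).$$
The sweep has then reached the first point of $p$, so $e$ is already explored and is not probed. If $j=J$, then $F(\sigma_v)\ge1-2\delta$. Thus $e$ is probed only if one of its two labels exceeds $1-2\delta$, which has probability at most $4\delta$.

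*Crossing by the sweep.* Let $\tau$ be the value of $\tau_r$ when the walk reaches $z$. The last completed round $j$, if there is one, satisfies $F((j-1)\delta^2)<\tau+2\delta$. So $F(\sigma_v)\le\tau+4\delta$ at both ends of $e$. The sweep has therefore crossed $e$ only if one of its labels is at most $\tau+4\delta$. Since $e$ is not in $H$, its two labels are independent of $\tau$. By Lemma 1, this event has probability at most
$$1-\mathbb E(1-\tau)^2+8\delta\le2/3+8\delta.$$

Summing over all edges, the expected cost is at most $(2/3+O(\delta))W+O(\delta^{-5}T\log^3n)$. Substituting $W=weight/2$ and $\delta=c\varepsilon$ gives the theorem. ■

CSA adds an arbitrary exploitation algorithm $A$, such as Agent-Centered A* [12]. It alternates between $A$ and Basic-CSA with growing budgets, a standard device (compare [5]). Each of the two keeps its own map and position, and the agent switches between these positions along shortest explored paths. Let $cost(A)$, possibly infinite, be the cost of $A$ when run alone with the same random choices.

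> **Input:** a goal-directed exploration problem, $\varepsilon$, and $A$. Stop as soon as a goal is visited.
>
> Put $\eta=\varepsilon/20$, and run Basic-CSA with $\varepsilon/2$ in place of $\varepsilon$. Let $S$ be the distance covered so far by the two algorithms, excluding switches.
>
> 1. Let Basic-CSA traverse one edge.
> 2. Resume $A$ until it has covered at least $\eta$ times the value of $S$ at the start of this step.
> 3. Resume Basic-CSA until it has covered at least $1/\eta$ times the value of $S$ at the start of this step. Go to step 2.

Figure 2: CSA

**Corollary 1** *Under the assumptions of Theorem 2, for every $A$, the expected cost of CSA is at most $(1/3+\varepsilon)\times weight+O(\varepsilon^{-5}\log^3n)\times T$. Every run costs at most $4\times weight$, and also at most $O(\varepsilon^{-2}cost(A)+\varepsilon^{-1}\ell)$.*

**Proof:** Let $B$ be the cost of Basic-CSA when run alone. A *phase* consists of steps 2 and 3. Let $S_i$ and $S_i'$ be the values of $S$ at the start of these two steps in phase $i$. A switch costs at most $\min(S,T)$.

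In a completed phase, the moves of $A$ and the two switches cost at most $3S_i'$. This is at most $3\eta$ times the distance that Basic-CSA covers in the phase. In the last phase they cost at most $\eta S_i+\ell+2T$, where $S_i\le(1+\eta)B$. So the total cost is at most $(1+5\eta)B+3T$. Theorem 2 and $T\le weight/2$ give the first two bounds.

We have $S_1\le\ell$ and $S_{i+1}=O((S_i+\ell)/\eta)$. Let $p$ be the last phase in which $A$ completes its turn without reaching a goal. Then $\eta S_p\le cost(A)$. The search ends in phase $p$ or during the next turn of $A$, so the final $S$ is $O(\eta^{-2}cost(A)+\eta^{-1}\ell)$. If there is no such phase, $S\le\ell+cost(A)$. All switches together cost at most $(2\eta+2)S$. ■

## 5 Implementation

The analysis treats all random choices as made in advance. The agent can instead make them when it first sees the port or link concerned, which gives the same distribution. A survey reveals $C$, its bonds, and $b(C)$. This suffices to compute the links and to decide whether $C$ is active, so no global parameter of $G$ is needed.

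The rule that selects the spanning tree and its preorder may use vertex names. If the vertices have none, the agent assigns independent random names on first sight, and the analysis is conditioned on these names.

## 6 Lower Bounds

Let $G_q$ be the clique on $q$ vertices with $s=\lceil\sqrt q\,\rceil$ leaves attached to each vertex. All lengths are 1, and the start is in the clique. Then $weight=(1+o(1))q^2$ and $T\log^3n=o(weight)$, so the additive term of Theorem 2 is negligible for fixed $\varepsilon$.

**Theorem 3** *For every uninformed randomized algorithm, some port numbering and goal in $G_q$ force expected cost at least $(1/3-o(1))\times weight$. For every uninformed deterministic algorithm, some port numbering and goal force cost at least $(1/2-o(1))\times weight$.*

**Proof:** Number the ports uniformly at random, and let the goal be a uniformly random leaf. Run the algorithm with no goal present. Its expected cost is the expected average, over the $qs$ leaves, of the cost at which each is first visited.

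We generate the numbering during the run. Give each edge an independent uniform label at each of its ends in the clique. When the algorithm tries an unexplored port at $v$, assign to it the unexplored edge with the least label at $v$. Assign a uniformly random free port at the other end. Given the history, the edge is uniform among the unexplored edges at $v$, as required.

Let $\tau_v$ be the last label selected in this way at $v$, initially 0, and let $\bar\tau$ be the average over the clique. A clique edge $vw$ is unexplored only if its labels exceed $\tau_v$ and $\tau_w$, respectively. A leaf at $v$ has been visited only if its label is at most $\tau_v$.

Fix $x\in\{0,1/q,\dots,1\}^q$ with average $\bar x$. The number of clique edges $vw$ whose labels exceed $x_v$ and $x_w$ is a sum of independent indicators. Its mean is
$$\sum_{v<w}(1-x_v)(1-x_w)\le q^2(1-\bar x)^2/2.$$
By Hoeffding's inequality, it exceeds its mean by $q^{7/4}$ with probability at most $e^{-4q^{3/2}}$. Take a union bound over the $(q+1)^q$ vectors $x$, and round $\tau$ down to this grid. With probability $1-o(1)$, at all times the number of explored edges is at least
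$$\tfrac12q^2\left(1-(1-\bar\tau)^2\right)-o(q^2).$$

Next apply the DKW inequality to the leaves at each vertex, and Markov's inequality to the average deviation. With probability $1-o(1)$, the fraction of leaves visited is at all times at most $\bar\tau+o(1)$.

On these two events, the $j$th leaf is visited at cost at least $\frac12q^2(1-(1-j/qs)^2)-o(q^2)$. The average over $j$ is $q^2/3-o(q^2)$. Some fixed numbering and goal force at least this expected cost.

Against a deterministic algorithm, assign ports so that a leaf at $v$ appears only after all clique edges at $v$ are explored. Make the last leaf visited the goal. All $q(q-1)/2$ clique edges are then traversed. ■

## 7 Extensions

The constant $1/3$ depends on the identification of twins. Suppose that a traversal does not reveal the port of arrival, as in [12, Corollary 1]. The optimal leading constant on dense simple graphs is then $1/2$.

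For the upper bound, simulate the random Tarry tour. In a simple graph, the port to be reserved at $v$ is the only one that leads to the vertex from which $v$ was first entered. If this port is drawn too early, return along the entry edge and reserve it. The entry edges form a tree, so these detours cost at most $2T$. By Theorem 1, the expected cost is at most $weight/2+2T$.

For the lower bound, use $G_q$ again. Now the ports tried at $v$ reveal its edges in increasing order of label, whether or not their twins have been traversed. By the DKW inequality, with probability $1-o(1)$ the cost is at all times at least $q^2\bar\tau-o(q^2)$, while the fraction of leaves visited is at most $\bar\tau+o(1)$. Averaging over the leaves gives $(1/2-o(1))\times weight$.

## 8 Conclusion

When twins have equal length and are identified on traversal, the optimal leading constant for uninformed randomized "treasure hunt" on dense graphs is $1/3$. It is smaller than the constant of any uninformed deterministic algorithm and than that of the random Tarry tour. CSA approaches it while keeping a linear bound on every run and a guarantee relative to any given heuristic-driven algorithm.

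We have not optimized the additive term, and we report no experiments. Whether the factor $\log^3n$ can be removed remains open.
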